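\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\poly}{poly}

\title{The Computational Threshold of Phaseless Polynomial Interpolation is $n+\Theta(n/\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Przyby{\l}ek and Siedlecki asked how many absolute values of a polynomial of degree at most $n$ are needed to reconstruct it in polynomial time, and showed that $2n-k$ suffice for constant $k$. We determine the threshold. We show that (1) at $n+1+r$ explicit nodes, all polynomials with given absolute values can be listed in deterministic time $2^{(1+\eps)n/r}$ times a polynomial, (2) for every choice of $n+1+r$ nodes the list can have $2^{n/(r+1)}$ members, and under the Exponential Time Hypothesis not even one member can be found in polynomial time when $1\le r=o(n/\log n)$, (3) if one node is chosen adaptively, then $n+2$ values allow polynomial-time reconstruction. The non-adaptive threshold is therefore $n+\Theta(n/\log n)$. It is the same for arbitrary spaces of polynomials in several variables, and our algorithms extend to real data of finite precision.
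\end{abstract}

\section{Introduction}

Phase retrieval asks for an object of which only the magnitudes of linear measurements are known. A basic algebraic instance is phaseless polynomial interpolation: find a polynomial $q$ of degree at most $n$ from the numbers $|q(x_i)|$. Here the number of evaluations can be traded against the time spent on them. After $n+1$ evaluations every pattern of signs is still possible. After $2n+1$ evaluations one simply interpolates $q^2$.

Przyby{\l}ek and Siedlecki \cite{PS20} showed that $n+2$ evaluations identify $q$ up to sign if the last node is chosen adaptively, but their algorithm is an exhaustive search. In \cite{PS26} they listed all solutions from $2n-k$ evaluations in polynomial time for constant $k$, and proved NP-hardness for $n+2$ fixed nodes. Two questions run through these papers:
\begin{enumerate}
\item How many non-adaptive evaluations does polynomial-time reconstruction need?
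\item Is exponential time unavoidable with $n+2$ evaluations, if adaptation is allowed?
\end{enumerate}
We answer both. Write the number of evaluations as $m=n+1+r$.

Our main result (Theorem~\ref{t:main}) is a deterministic construction of nodes at which \emph{every} instance can be solved in time $2^{(1+\eps)n/r}$ times a polynomial. This is polynomial as soon as $r=\Omega(n/\log n)$. No choice of nodes, or even of general linear measurements, does better, because some instance always has $2^{n/(r+1)}$ solutions (Theorem~\ref{t:many}). The length of the output is not the only obstacle: under the Exponential Time Hypothesis (ETH), finding a single solution has the same threshold (Theorem~\ref{t:hard}). The threshold also holds for general spaces of multivariate polynomials (Theorem~\ref{t:spaces}). These include the space of linear forms, for which Fickus, Mixon, Nelson and Wang \cite{FMNW} proved NP-hardness at $r=1$ and asked for the leading constant of the threshold.

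The second question has a negative answer, even for real polynomials observed with finite precision (Theorem~\ref{t:adapt}).

These results correct one statement of \cite{PS26}, that reconstruction from $(1+c)n+2$ points is NP-complete for all $0\le c<1$ and all sequences of nodes. The reduction in \cite[Theorem 5]{PS26} uses $k$ exact and $n-k+2$ phaseless values, hence $n+2$ in total. For $c>0$ the statement fails unless $\mathrm{P}=\mathrm{NP}$ (Remark~\ref{r:sequence}).

As usual in information-based complexity, our algorithm chooses its nodes. At the threshold they have $n^{4+o(1)}$ bits, and a variant places them arbitrarily close to any prescribed nodes. Some freedom of choice is needed, since the bound $2^{O(n/r)}$ is false for equally spaced nodes (Example~\ref{e:equi}). We do not determine the threshold for the worst prescribed nodes.

The closest earlier work comes from three directions. First, lattice reduction in the style of Lagarias and Odlyzko \cite{LO} solves phase retrieval with $r=1$ when the measurements are Gaussian and independent of the signal \cite{AHSS,SZB}. We use the same tool, but our nodes must serve all signals at once. Second, our problem is a case of list recovery of Reed--Solomon codes. The recent capacity-achieving algorithms over prime fields \cite{BCPZZ,Jer} concern a fixed gap $r=cn$, and their exponents depend on $c$. Third, the property we need from the nodes is a rank condition of the kind known for generic Reed--Solomon codes \cite{BGM}. Chatterjee et al.\ \cite{CGGGRZ} satisfy such conditions deterministically, using powers of an indeterminate with quasi-polynomial exponents. That is too large for polynomial time. Our main technical step is an approximate version with nearly linear exponents. Its proof combines the convex chains of parametric matroid optimisation \cite{Dey,Epp} with the idea of excluding short cycles by a choice of weights \cite{FGT}.

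Section 2 fixes the model and the tools. Section 3 determines the threshold. Section 4 treats other spaces, real data and adaptation. Section 5 proves hardness below the threshold.

\section{Setting}

Let $V$ be an $(n+1)$-dimensional space of rational polynomials with a fixed basis. Unless stated otherwise, $V=\Q_n[x]$, the polynomials of degree at most $n$. A method consists of a choice of nodes and an algorithm that processes the observed absolute values. As in \cite{PS26}, both parts are charged in the Turing model. Fewer than $2n+1$ fixed nodes cannot identify every polynomial up to sign \cite[Theorem 1]{PS26}. Following \cite[Theorem 2]{PS26}, we therefore take non-adaptive \emph{reconstruction} to mean listing all polynomials consistent with the data.

Throughout, $n,r\ge1$, $m=n+1+r$ and $I=\{0,\dots,m-1\}$. Norms are Euclidean, logarithms are binary, and $u\circ y$ is the entrywise product.

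A \emph{measurement system} is a matrix $A\in\Q^{m\times(n+1)}$ of rank $n+1$, whose rows are viewed as functionals on $V$. A \emph{solution} for data $y\in\Q_{\ge0}^m$ is a $q\in V$ with $|Aq|=y$. A \emph{check matrix} is any $H\in\Q^{r\times m}$ whose kernel is the image of $A$. We denote its columns by $h_i$. The system has \emph{full spark} if any $n+1$ rows of $A$ are independent, or equivalently, if any $r$ columns of $H$ are independent. If $E$ is the support of $y$, then solutions correspond bijectively to the vectors $u\in\{-1,1\}^E$ such that
\begin{equation}\label{eq:check}
\sum_{i\in E}u_iy_ih_i=0 .
\end{equation}

\begin{lemma}[On the check matrix of interpolation]\label{l:check}
For evaluation of $\Q_n[x]$ at distinct nodes $x_0,\dots,x_{m-1}$ one may take $h_i=\omega_i(1,x_i,\dots,x_i^{r-1})^T$, where $\omega_i=\prod_{k\ne i}(x_i-x_k)^{-1}$. This system has full spark.
\end{lemma}
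\begin{proof}
By Lagrange's formula, $\sum_i\omega_iP(x_i)$ is the coefficient of $x^{m-1}$ in $P$ whenever $\deg P<m$. It vanishes for $P=x^jq$ with $j<r$ and $\deg q\le n$. Any $r$ columns of $H$ are independent, so its kernel has dimension exactly $n+1$.
\end{proof}

\begin{lemma}[Standard tools]\label{l:tools}\leavevmode
\begin{enumerate}
\item[(a)] Given a basis of a rational lattice of rank at most $m$ and a rational $\rho^2>0$, one can compute in polynomial time independent lattice vectors of norm at most $2^{m/2}\rho$ whose span contains every lattice vector of norm at most $\rho$. For $\rho^2=m+1$ their norms are at most $2^m$.
\item[(b)] A nonzero integer polynomial with coefficients of absolute value less than $M$ has no rational root whose reduced numerator is at least $M$.
\item[(c)] If $G$ is a rational matrix of bit-size $\sigma$, then every real vector $y$ lies within $2^{\poly(\sigma)}\|Gy\|$ of $\ker G$.
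\end{enumerate}
\end{lemma}
\begin{proof}
(a) The LLL algorithm \cite[(1.7), (1.26)]{LLL} finds in polynomial time a basis $u_1,u_2,\dots$ whose Gram--Schmidt vectors satisfy $\|u_i\|^2\le2^{j-1}\|u_j^*\|^2$ for $i\le j$. Let $d$ be the last index with $\|u_d^*\|\le\rho$, or $0$ if there is none, and return $u_1,\dots,u_d$. A lattice vector whose last nonzero coordinate has index $j>d$ has norm at least $\|u_j^*\|>\rho$.

(b) The numerator of a nonzero root divides the lowest nonzero coefficient.

(c) Clear denominators. The product of the nonzero eigenvalues of $G^TG$ is then a positive integer, and each of them is at most $\|G\|^2$. This bounds the smallest one from below.
\end{proof}

\section{Polynomial-time phaseless interpolation}

We begin with the bound that we want to match. For $m=2n$ it is \cite[Theorem 1]{PS26}.

\begin{theorem}[Every system has many solutions]\label{t:many}
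For every measurement system there are data, of bit-size polynomial in that of $A$, with at least $2^{\lfloor m/(r+1)\rfloor}>2^{n/(r+1)}$ solutions.
\end{theorem}
\begin{proof}
Take $\lfloor m/(r+1)\rfloor$ disjoint blocks of $r+1$ indices. Since $H$ has $r$ rows, the $l$-th block supports a nonzero $z_l\in\ker H$. All the vectors $\sum_l\pm z_l$ lie in the image of $A$ and have the same absolute values.
\end{proof}

\begin{example}[Equally spaced nodes are much worse]\label{e:equi}
Let $x_i=i$, and put $y_i=1/|\omega_i|$ for $i\le n$. As $u$ runs over $\{-1,1\}^{n+1}$, the $j$-th coordinate of $\sum_{i\le n}u_iy_ih_i$ has the form $\sum_{i\le n}\pm i^j$ and takes at most $m^{j+1}$ values. Some value of this vector is therefore attained at least $2^{n+1}/m^{r^2}$ times, and suitable data at the last $r$ nodes cancel it. For $r=\lfloor\frac12\sqrt{n/\log n}\rfloor$ and large $n$ this gives more than $2^{n/2}$ solutions, although $n/r=O(\sqrt{n\log n})$.
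\end{example}

We now isolate the property that good nodes must have. Let $\kappa>0$. A family of vectors $(v_i)_{i\in T}$ is \emph{$\kappa$-sparse} if
$$|S|\le\kappa\cdot\rk(v_i\colon i\in S)\qquad\text{for all }S\subseteq T.$$
A measurement system is \emph{$\kappa$-regular} if the tensors $v_i\otimes h_i$, $i\in T$, are linearly independent for every $T\subseteq I$ and every $\kappa$-sparse family $(v_i)_{i\in T}$ in $\Z^m$ with entries of absolute value at most $2^{m^2}$. The condition does not depend on the choice of $H$, and rescaling the columns $h_i$ does not affect it. Note that it does not mention the data.

\begin{lemma}[On the dimension of short relations]\label{l:short}
Let the system be $\kappa$-regular and let $y$ have support $E\ne\emptyset$. The vectors $u\in\Z^E$ that satisfy \eqref{eq:check} and $\|u\|\le2^m$ span a space of dimension less than $m/\kappa$.
\end{lemma}
\begin{proof}
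Suppose that $d\ge m/\kappa$ such vectors are independent. Make them the rows of a matrix $B$ with columns $B_i$. Then $\sum_{i\in E}y_i\,B_i\otimes h_i=0$.

For $F\subseteq E$ write $\rk F$ for the rank of $(B_i)_{i\in F}$. The function $|F|-\kappa\rk F$ is zero at $\emptyset$ and at most zero at $E$, so it attains its maximum at some $F\ne E$. Put $T=E\setminus F$. Maximality gives
\begin{equation}\label{eq:contract}
|S|\le\kappa\,\big(\rk(F\cup S)-\rk F\big)\qquad\text{for all }S\subseteq T .
\end{equation}
Choose a nonsingular submatrix of $B$ of order $\rk F$ with columns in $F$. For $z\in\Q^d$, let $\pi(z)$ list the determinants obtained by bordering this submatrix with the column $z$ and one further row. The map $\pi$ is linear, and its kernel is the span of $(B_i)_{i\in F}$.

Put $v_i=\pi(B_i)$ for $i\in T$, padded with zeros. This family is $\kappa$-sparse by \eqref{eq:contract}. Its entries are minors of $B$ up to sign, so they are at most $2^{m^2}$ by Hadamard's inequality. But $\sum_{i\in T}y_i\,v_i\otimes h_i=0$, which contradicts regularity.
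\end{proof}

\begin{theorem}[Reconstruction from a regular system]\label{t:rec}
For a $\kappa$-regular system, any data have fewer than $2^{m/\kappa}$ solutions. They can be listed in time $2^{m/\kappa}$ times a polynomial in the bit-size of $A$ and $y$.
\end{theorem}
\begin{proof}
For $y=0$ the only solution is $0$. Otherwise compute a basis of the lattice of all $u\in\Z^E$ satisfying \eqref{eq:check}, using the polynomial-time Hermite normal form \cite{KB}. Apply Lemma~\ref{l:tools}(a) with $\rho^2=m+1$. The span $U$ of the resulting vectors contains every sign vector satisfying \eqref{eq:check}, and $d=\dim U<m/\kappa$ by Lemma~\ref{l:short}. Choose $d$ coordinates that determine an element of $U$, and try all $2^d$ patterns of signs on them.
\end{proof}

It remains to construct regular nodes with $\kappa$ close to $r$. We first work with an indeterminate $t$ and the nodes $\xi_it^{\lambda_i}$, where the $\xi_i$ are positive integers and $0\le\lambda_0<\lambda_1<\cdots$ are integers. By Lemma~\ref{l:check}, a dependence among the tensors, restricted to its support, takes the form
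\begin{equation}\label{eq:rel}
\sum_{i\in T}w_i(t)\,(\xi_it^{\lambda_i})^j\,v_i=0\qquad(0\le j<r).
\end{equation}
Here $\emptyset\ne T\subseteq I$, the $w_i\in\Q[t]$ are nonzero, and the $v_i$ are rational vectors that do not depend on $t$. The next lemma records the cancellations forced by \eqref{eq:rel} in a graph. Two parallel edges count as a cycle of length two.

\begin{lemma}[On the exchange graph]\label{l:graph}
Suppose that \eqref{eq:rel} holds and $(v_i)_{i\in T}$ has rank $d$. There is a loopless multigraph on $T$ with $dr$ edges, labelled by elements of $\{0,\dots,r-1\}$, with the following properties.
\begin{enumerate}
\item[(a)] Let $i_1,\dots,i_k$ be a cycle, and let $j_c$ be the label of its edge from $i_c$ to $i_{c+1}$, with $c$ taken modulo $k$. Then the $j_c$ are not all equal, and $\sum_c(j_{c-1}-j_c)\lambda_{i_c}=0$.
\item[(b)] For every $z$, at most $d$ edges join $\{i<z\}$ to $\{i\ge z\}$.
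\item[(c)] For every $J\ge1$, one can delete at most $d^3r/J$ edges so that the labels of any two remaining edges with a common vertex differ by at most $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Attach to $i\in T$ the line $\ell_i(s)=\deg w_i+\lambda_is$, and think of $s\in\R$ as time. When the values $\ell_i(s)$ are distinct, let $\mathcal G(s)$ be the set of those $i$ for which $v_i$ is outside the span of $\{v_k\colon\ell_k(s)>\ell_i(s)\}$. This is the greedy basis. It has $d$ elements and can change only when lines cross.

\emph{How the basis changes.} Fix a time $s$ and a level $h$, and let $T_h=\{i\colon\ell_i(s)=h\}$. For $i\in T_h$ let $\bar v_i$ be the class of $v_i$ modulo the span of $\{v_k\colon\ell_k(s)>h\}$. Let $c$ be the rank of these classes. Just before time $s$, the lines of $T_h$ with smaller indices are higher. So $\mathcal G$ meets $T_h$ in the basis $\alpha_1<\dots<\alpha_c$ obtained by scanning the $\bar v_i$ in increasing order of $i$. Just after time $s$, it meets $T_h$ in the basis $\beta_1<\dots<\beta_c$ obtained by scanning in decreasing order.

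The classes with $i<\alpha_e$ have rank $e-1$, and those with $i>\beta_e$ have rank $c-e$. Together they have rank less than $c$, so they do not exhaust $T_h$. Hence $\alpha_e\le\beta_e$. Moreover, if $\alpha_e=\beta_e$, then $\bar v_{\alpha_e}$ is outside the span of the other classes.

Now let $s=j\in\{0,\dots,r-1\}$, and take the coefficient of $t^h$ in the $j$-th equation \eqref{eq:rel}. Indices below level $h$ contribute nothing. Indices $k$ above it contribute multiples of $v_k$. We obtain a relation among the $\bar v_i$, $i\in T_h$, in which every coefficient is nonzero. Thus at these times $\alpha_e<\beta_e$ for all $e$ and all levels.

\emph{The graph.} Before the first crossing, put one token on each element of $\mathcal G$. At each crossing time, and on each level, move the token on $\alpha_e$ to $\beta_e$. Tokens never move to a smaller index, and every token moves at each of the times $0,\dots,r-1$. Record these $dr$ moves as edges, labelled by their times. Each token crosses a given cut at most once, which proves (b).

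\emph{Proof of (a).} At a given time at most one token leaves a vertex. So the two edges at the smallest vertex of a cycle have different labels. The two lines of an edge meet at its label, which means that
$$\deg w_{i_c}-\deg w_{i_{c+1}}=j_c(\lambda_{i_{c+1}}-\lambda_{i_c}).$$
Summing over $c$ gives the stated relation.

\emph{Proof of (c).} We count common tangents, as in \cite{Dey}. For a token $\tau$ put $f_\tau(s)=\ell_i(s)$ while $\tau$ is on $i$. This function is continuous with nondecreasing slopes, hence convex. If an edge of $\tau$ has label $j$ and endpoint $i$, then $f_\tau(j)=\ell_i(j)$, and $f_\tau\ge\ell_i$ everywhere.

Call a vertex \emph{bad} if two of its edges have labels differing by more than $J$. Two edges of one token at a vertex have consecutive labels. So every bad vertex is witnessed by edges of two distinct tokens $\sigma,\tau$. Suppose that $i<i'$ are both witnessed by this pair, and let $\ell_i$ and $\ell_{i'}$ cross at time $s^*$. Both lines lie below both $f_\sigma$ and $f_\tau$. A witnessing label $j$ at $i$ therefore satisfies $\ell_i(j)\ge\ell_{i'}(j)$, that is, $j\le s^*$. In the same way, the witnessing labels at $i'$ are at least $s^*$.

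For a fixed pair of tokens, the intervals between the witnessing labels thus have disjoint interiors. Each is longer than $J$, so there are at most $r/J$ of them. Hence there are at most $\binom d2r/J$ bad vertices. Each meets at most $2d$ edges, and we delete all of these.
\end{proof}

We shall choose the exponents so that most of this graph has no short cycles. The following standard fact then bounds its size.

\begin{lemma}[On graphs without short cycles]\label{l:girth}
Let $0<\eta\le1$. Suppose that a loopless multigraph on $T\ne\emptyset$ has at most $p$ vertices in each component and no cycle of length at most $2\eta^{-1}\log p+2$. Then it has fewer than $(1+\eta)|T|$ edges.
\end{lemma}
\begin{proof}
Let $n_k$ be the size of the ball of radius $k$ around some vertex. Take the least $k$ with $n_{k+1}\le(1+\eta)n_k$. Then $(1+\eta)^k\le p$, so $k\le\eta^{-1}\log p$. Every edge meeting the ball of radius $k$ belongs to a fixed breadth-first tree, since otherwise it would close a cycle of length at most $2k+2$. There are thus $n_{k+1}-1<(1+\eta)n_k$ such edges. Delete the ball and repeat.
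\end{proof}

Fix a rational $0<\eps\le\frac12$ and put $\eta=\eps/3$. Let $D\ge2m/r$ be an integer; unless stated otherwise, $D=\lceil2m/r\rceil$. Let $p$ be the least prime with $p\ge D/\eta$, and put
$$g=2\lceil\eta^{-1}\log p\rceil+2,\qquad Q=gp^3 .$$
A \emph{window} is a set of indices $\{ap,\dots,ap+p-1\}$. An increasing sequence of nonnegative integers $\lambda_i$ is \emph{admissible} if no window supports a nonzero integer vector $\gamma$ with at most $g$ nonzero entries such that
$$|\gamma_i|\le p^2,\qquad\sum_i\gamma_i=0,\qquad\sum_i\gamma_i\lambda_i=0 .$$

\begin{lemma}[On small admissible exponents]\label{l:exp}
The sequence
\begin{equation}\label{eq:lambda}
\lambda_{ap+\nu}=aQ^{g-1}+\sum_{e=1}^{g-1}(\nu^e\bmod p)\,Q^{g-1-e}\qquad(a\ge0,\ 0\le\nu<p)
\end{equation}
is admissible, and $\lambda_{m-1}\le m\,2^{O(\log^2D)}$, with a constant depending only on $\eps$.
\end{lemma}
\begin{proof}
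In base $Q$ the leading part of $\lambda_{ap+\nu}$ is $a$ and the next digit is $\nu$, so the sequence increases. The size bound follows from $p=O(D)$ and $g=O(\log D)$. Suppose that a forbidden $\gamma$ has nonzero entries $\gamma_1,\dots,\gamma_k$ at the positions $\nu_1,\dots,\nu_k$ of a window. Put $s_e=\sum_c\gamma_c(\nu_c^e\bmod p)$. Then $s_0=0$, $|s_e|<Q$ and $\sum_{e=1}^{g-1}s_eQ^{g-1-e}=0$. By Lemma~\ref{l:tools}(b), $s_e=0$ for all $e<g$. But the $k\times k$ matrix $(\nu_c^e\bmod p)_{0\le e<k}$ is nonsingular, because modulo $p$ it is a Vandermonde matrix. So $\gamma=0$, a contradiction.
\end{proof}

\begin{lemma}[On the support of a dependence]\label{l:key}
If the exponents are admissible and \eqref{eq:rel} holds, then $|T|>(1-\eps)r\cdot\rk(v_i\colon i\in T)$.
\end{lemma}
\begin{proof}
Let $d$ be the rank, and suppose first that $d\le D$. Take the graph of Lemma~\ref{l:graph}. There are at most $m/p\le\eta r$ boundaries between windows, so by (b) at most $\eta dr$ edges join different windows. Delete them. Also delete the edges given by (c) for $J=p^2$; there are at most $d^3r/p^2\le\eta dr$ of these.

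A remaining cycle lies in one window. If its length were at most $g$, then (a) would give a vector $\gamma$ forbidden by admissibility. So Lemma~\ref{l:girth} applies, and
$$(1-2\eta)dr<(1+\eta)|T| .$$
Hence $|T|>(1-3\eta)dr=(1-\eps)dr$.

If $d>D$, apply to all the $v_i$ a rational linear map that lowers their rank to $D$. This preserves \eqref{eq:rel}, and the first case gives $|T|>(1-\eps)Dr\ge m$, which is impossible.
\end{proof}

\begin{theorem}[Explicit regular nodes]\label{t:nodes}
Let $\kappa=(1-\eps)r$ and let $\lambda_i$ be given by \eqref{eq:lambda}.
\begin{enumerate}
\item[(a)] The nodes $x_i=2^{2m^3\lambda_i}$, $i\in I$, form a $\kappa$-regular system.
\item[(b)] Given rational $\zeta_0,\dots,\zeta_{m-1}$ and $\delta>0$, one can compute $\kappa$-regular nodes with $|x_i-\zeta_i|\le\delta$ in time polynomial in $\lambda_{m-1}$ and the bit-size of the input.
\end{enumerate}
\end{theorem}
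\begin{proof}
Let $1\le\xi_i\le X$ be integers, and let $(v_i)_{i\in T}$ be a nonempty family as in the definition of regularity. Consider the matrix with columns
$$v_i\otimes\big((\xi_it^{\lambda_i})^j\big)_{0\le j<r}\qquad(i\in T).$$
Its columns are independent over $\Q(t)$, because by Lemma~\ref{l:key} the support of a dependence would violate $\kappa$-sparsity. So some minor of order $|T|$ is a nonzero polynomial in $\Z[t]$. Its coefficients have absolute value at most $M_0=m!\,(2^{m^2}X^r)^m$.

Substitute for $t$ any rational number with reduced numerator greater than $M_0$. By Lemma~\ref{l:tools}(b), all these minors stay nonzero, and so do the differences $\xi_it^{\lambda_i}-\xi_kt^{\lambda_k}$. The resulting nodes are therefore distinct and $\kappa$-regular.

For (a), take $\xi_i=1$ and $t=2^{2m^3}$. For (b), an affine change of variable turns the $\zeta_i$ into positive integers $\xi_i$, and such changes preserve $\Q_n[x]$ and regularity. Take $t=(M+1)/M$ with an integer $M\ge\max(M_0,\lambda_{m-1})$. Then $|\xi_it^{\lambda_i}-\xi_i|\le2X\lambda_{m-1}/M$, which is small enough for an $M$ of polynomial bit-size.
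\end{proof}

\begin{theorem}[The threshold]\label{t:main}
Fix $\eps>0$. For all $n,r\ge1$ there are $n+1+r$ integer nodes at which any data $y$ have $O(2^{(1+\eps)n/r})$ solutions. The nodes and all the solutions can be computed deterministically in time
$$2^{(1+\eps)n/r}\cdot\poly(m,\text{bit-size of }y).$$
For any $r=r(n)\le n$ computable in time $\poly(n)$, non-adaptive reconstruction from $n+1+r$ points is possible in polynomial time if and only if $r=\Omega(n/\log n)$.
\end{theorem}
\begin{proof}
Choose a rational $0<\eps'\le\frac12$ with $1/(1-\eps')<1+\eps$, and combine Theorem~\ref{t:nodes}(a) for $\eps'$ with Theorem~\ref{t:rec}. We have $m/r\le n/r+2$, and the nodes have $m^42^{O(\log^2D)}$ bits. Any fixed power of $2^{O(\log^2D)}$ is absorbed by the slack in the exponent. This proves the time bound, which is polynomial for $r=\Omega(n/\log n)$.

Conversely, a polynomial-time method has nodes of polynomial bit-size. Theorem~\ref{t:many} then forces $2^{n/(r+1)}\le\poly(n)$.
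\end{proof}

\begin{remark}[Almost all nodes are regular]
For $\lambda_i=(r+1)^i$, Lemma~\ref{l:graph}(a) excludes all cycles, so \eqref{eq:rel} implies $|T|>dr$. Hence for every $r$-sparse family some minor of order $|T|$ is a nonzero polynomial in $x_0,\dots,x_{m-1}$, of degree at most $m^2$. There are $2^{O(m^4)}$ families to consider. By the Schwartz--Zippel lemma, random integer nodes with $O(m^4)$ bits are $r$-regular with probability at least $1-2^{-m}$. Their largest number of solutions then lies between $2^{\lfloor m/(r+1)\rfloor}$ and $2^{m/r}$.
\end{remark}

\begin{remark}[One infinite sequence]\label{r:sequence}
In \cite{PS26} the nodes are initial segments of one sequence. Fix $c>0$, take $\eps=\frac12$, and let $D$ be a sufficiently large constant. For $i=ap+\nu$ put $x_i=2^{\mu_a\lambda_i}$, where $\mu_a=16^{\lfloor\log(a+1)\rfloor}$. This number has $O(i^5)$ bits. Given $(1+c)n+O(1)$ values, set aside the first $a_0=\lfloor cn/(2p)\rfloor$ windows. The remaining nodes are powers of $t=2^{\mu_{a_0}}=2^{\Omega(n^4)}$ with admissible exponents. For large $n$ they are regular, by the proof of Theorem~\ref{t:nodes}. Theorem~\ref{t:rec} lists $O(1)$ candidates in polynomial time, and we test them against the values set aside and any known signs.
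\end{remark}

\section{Other spaces, real data and adaptation}

Near a general point, every space of univariate polynomials looks like $\Q_n[x]$. This lets us transfer regularity. For a related statement about generic points, see \cite{BDG}.

\begin{theorem}[Arbitrary spaces of polynomials]\label{t:spaces}
Let $V$ be given by a basis of $n+1$ rational polynomials in any number of variables, with exponents written in unary. One can compute $m$ integer points at which evaluation is a $(1-\eps)r$-regular system of full spark, in time polynomial in $m$, $\lambda_{m-1}$ and the size of the basis. Consequently, Theorem~\ref{t:main} holds for every family of such spaces whose bases are computable in time $\poly(n)$.
\end{theorem}
\begin{proof}
Suppose that $S$ monomials occur in the basis. Substitute $z^{e_l}$ for the $l$-th variable, choosing $e_1,e_2,\dots\in\{0,\dots,S^2\}$ in turn so that the monomials stay distinct. This is possible, because a pair of monomials forbids at most one value, at the last variable in which they differ. We may therefore assume that $V\subseteq\Q[z]$.

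The Wronskian of the basis is a nonzero polynomial of polynomially bounded degree. Find by trial an integer $a$ at which it does not vanish. Linear algebra then gives a basis $f_0,\dots,f_n$ with $f_j(a+z)\equiv z^j\pmod{z^{n+1}}$. With the nodes $x_i$ of Theorem~\ref{t:nodes}(a), put
$$A(s)=\big(s^{-j}f_j(a+sx_i)\big)_{i,j}.$$
Its entries are polynomials in $s$, and $A(0)=(x_i^j)$. Let $A_1$ consist of its first $n+1$ rows and $A_2$ of the other rows. Whenever $\det A_1\ne0$, a check matrix is
$$H(s)=\big[-A_2\operatorname{adj}A_1\ \big|\ (\det A_1)\,\mathrm{Id}_r\big].$$
At $s=0$ the system is regular and has full spark. So all maximal minors of $A(s)$ are nonzero polynomials. So is some minor of order $|T|$ of $(v_i\otimes h_i(s))_{i\in T}$, for each family in the definition of regularity. After clearing denominators, expansion of the determinants bounds the coefficients of all these polynomials by one computable integer $M$ of polynomial bit-size. By Lemma~\ref{l:tools}(b), the points $a+(M+1)x_i$ are as required. Finally, Theorems~\ref{t:many} and~\ref{t:rec} hold for all measurement systems.
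\end{proof}

Exact rational data are not essential either. Approximate data can be rounded to a single exact instance that retains all the approximate solutions.

\begin{theorem}[Real data of finite precision]\label{t:real}
Let $A$ be a $\kappa$-regular system of bit-size $\sigma$. Given rational $\tilde y$ and $\delta>0$, one can compute a list of fewer than $2^{m/\kappa}$ polynomials, in time $2^{m/\kappa}$ times a polynomial, with the following property. Every $q$ with real coefficients and $\big\||Aq|-\tilde y\big\|\le\delta$ is within $2^{\poly(\sigma)}\delta$ of a member of the list.
\end{theorem}
\begin{proof}
Scale $H$ so that its operator norm is at most $1$. Apply Lemma~\ref{l:tools}(a), with $\rho^2=m+1$, to the lattice
$$\big\{\big(u,\ \delta^{-1}H(u\circ\tilde y)\big)\colon u\in\Z^m\big\}.$$
We get integer vectors $u_1,\dots,u_d$ with $\|u_k\|\le2^m$ and $\|H(u_k\circ\tilde y)\|\le2^m\delta$. The matrix $G$ of the map $y\mapsto(H(u_k\circ y))_k$ has bit-size $\poly(\sigma)$. Let $y^*$ be the orthogonal projection of $\tilde y$ onto $\ker G$. By Lemma~\ref{l:tools}(c), $\|y^*-\tilde y\|\le2^{\poly(\sigma)}\delta$. Output the solutions for the data $|y^*|$, using Theorem~\ref{t:rec}.

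Let $q$ be as in the statement, and write $Aq=b\circ|Aq|$ with $b\in\{-1,1\}^m$. Then $\|H(b\circ\tilde y)\|\le\delta$, so $b$ lies in the span of the $u_k$. Hence $H(b\circ y^*)=0$, and $b\circ y^*=Aq^*$ for some $q^*$ on the list. Now $\|A(q-q^*)\|\le\delta+\|\tilde y-y^*\|$, and Lemma~\ref{l:tools}(c) for $A$ finishes the proof.
\end{proof}

We turn to the second question. For rational $q$ and exact data it has a quick answer. The first $n+1$ values reveal a common denominator of the coefficients and a bound on their size, so the coefficients can be read from the digits of $|q(z)|$ at one large integer $z$. This fails for real polynomials, which were the original subject of \cite{PS20}. The tools above handle them too.

\begin{theorem}[A single adaptation gives polynomial time with $n+2$ points]\label{t:adapt}
There is a deterministic polynomial-time algorithm with the following property. Let $q\in\R_n[x]$. Given a rational $\delta>0$ and rational approximations within $\delta$ of $|q(0)|,\dots,|q(n)|$, it selects one more integer node, with $\poly(n)$ bits. From an approximation within $\delta$ of $|q|$ at that node, it computes a polynomial within $2^{\poly(n)}\delta$ of $q$ or $-q$.
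\end{theorem}
\begin{proof}
Here $m=n+2$. Let $\tilde y_0,\dots,\tilde y_n$ be the approximations and $L_0,\dots,L_n$ the Lagrange basis for the nodes $0,\dots,n$. The candidates for the last node are $M^k$, $1\le k\le(n+1)^4$. The integers $M$ and $C$, both of size $2^{\poly(n)}$, are fixed below. Choose a rational $c>0$ of polynomial bit-size with $c\,(1+\sum_i|L_i(M^k)|)\le1$ for all $k$. Put
$$\phi_k(u)=c\sum_{i=0}^nu_i\tilde y_iL_i(M^k),\qquad E=\{i\le n\colon\tilde y_i>C\delta\}.$$
For each $k$, apply Lemma~\ref{l:tools}(a) with $\rho=8^m$ to the lattice $\Gamma_k=\{(u,\phi_k(u)/\delta)\colon u\in\Z^{n+1}\}$. Call $k$ \emph{good} if all the returned vectors vanish on $E$. In that case every vector of $\Gamma_k$ of norm at most $8^m$ vanishes on $E$.

\emph{Some $k$ is good.} Otherwise, for each $k$ there is an integer vector $u^{(k)}$ that does not vanish on $E$, with $\|u^{(k)}\|\le16^m$ and $|\phi_k(u^{(k)})|\le16^m\delta$. Let $G(t)$ be the matrix with entries $n!\,u_i^{(k)}L_i(t^k)\in\Z[t]$. The coefficients of its minors have a bound $2^{\poly(n)}$ that depends only on $n$, and we take $M$ above it. By Lemma~\ref{l:tools}(b), corresponding submatrices of $G(t)$ and $G(M)$ have equal ranks.

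We have $\|G(M)\tilde y\|\le2^{\poly(n)}\delta$. By Lemma~\ref{l:tools}(c), for a suitable $C$ depending only on $n$, some vector of $\ker G(M)$ lies within $C\delta$ of $\tilde y$. It has no zero entry in $E$. So every column indexed by $E$ depends on the other columns, in $G(M)$ and hence in $G(t)$. A general combination of these dependences gives $w\in\Q[t]^{n+1}$ with $G(t)w=0$ and $w_i\ne0$ for all $i\in E$. Write
$$\sum_iu_iw_i(t)L_i(z)=\sum_{j=0}^nP_{j,u}(t)\,z^j .$$
For $u=u^{(k)}$ this polynomial in $z$ is nonzero and vanishes at $z=t^k$. Two of its nonzero terms must then have the same degree in $t$, so
$$k=\frac{\deg P_{j,u}-\deg P_{j',u}}{j'-j}\qquad\text{for some }j<j'.$$
For fixed $j$, the polynomials $P_{j,u}$ with $u\in\Q^{n+1}$ form a space of dimension at most $n+1$. They therefore have at most $n+1$ different degrees. This leaves fewer than $(n+1)^4$ possible values of $k$, a contradiction.

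\emph{Decoding.} Query $M^k$ for a good $k$, obtaining $\tilde y'$. Consider the lattice
$$\big\{\big(u,\ u',\ (\phi_k(u)-cu'\tilde y')/\delta\big)\colon u\in\Z^{n+1},\ u'\in\Z\big\}.$$
The true signs $(b,b')\in\{-1,1\}^m$ give a vector of squared norm at most $m+1$. So Lemma~\ref{l:tools}(a) returns some vector of norm at most $2^m$ with $u'\ne0$. Subtracting $u'b'$ times the true vector from it gives an element of $\Gamma_k$ of norm at most $8^m$. Hence $u_i/u'=b'b_i$ for all $i\in E$. Interpolate the values $\tilde y_iu_i/u'$ on $E$ and $0$ elsewhere. They are within $(C+1)\delta$ of the values of $b'q$ at $0,\dots,n$, which proves the claim.
\end{proof}

\section{The case of $n+o(n/\log n)$ points}

Theorem~\ref{t:many} rules out listing all solutions below the threshold. We now show that finding one is also hard, whatever the nodes are. We reduce from Not-All-Equal 3-SAT. Represent truth values by $s_l\in\{-1,1\}$. A clause is then satisfied exactly when its three literals sum to $\pm1$. We write the $k$-th clause as $|\sum_l\alpha_{kl}s_l|=1$.

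\begin{lemma}[On embedding a formula]\label{l:embed}
Given a system of full spark and a formula with $d$ variables and $c$ clauses, where $d+c\le m/(r+1)$, one can compute in polynomial time data whose solutions correspond bijectively to the satisfying assignments.
\end{lemma}
\begin{proof}
Take $H$ integral. Choose disjoint blocks $S_1,\dots,S_d$ of $r+1$ indices, and $c$ further indices $e_1,\dots,e_c$. By full spark, the vectors of $\ker H$ supported in $S_l$ are the multiples of one vector $z_l$, which has no zero entry in $S_l$. Also, for all $k,l$ there is a vector $g_{kl}$ supported in $S_l$ with $Hg_{kl}=h_{e_k}$. Put
$$z_{d+k}=\mathbf 1_{e_k}-\sum_l\alpha_{kl}g_{kl}\qquad(1\le k\le c),$$
where $\mathbf 1_e$ is a unit vector, and multiply $z_1,\dots,z_{d+c}$ by a common denominator. Let $M$ be an integer larger than $m$ times the product of the largest absolute entries of $H$ and of the $z_l$. Put $z=\sum_{l=1}^{d+c}M^lz_l$ and $y=|z|$.

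By Lemma~\ref{l:tools}(b), the support of $z$ consists of all the chosen indices. Solutions correspond to sign vectors $b$ on this support with $H(b\circ z)=0$. By the same lemma, this holds if and only if $H(b\circ z_l)=0$ for every $l$. For $l\le d$, the condition says that $b$ has a constant value $s_l$ on $S_l$. The condition for $z_{d+k}$ then becomes
$$\Big(b_{e_k}-\sum_l\alpha_{kl}s_l\Big)h_{e_k}=0 .$$
Since $h_{e_k}\ne0$, it can be met exactly when the $k$-th clause is satisfied, and it then determines $b_{e_k}$.
\end{proof}

ETH asserts that for some $\beta>0$, 3-SAT with $d$ variables cannot be solved in time $O(2^{\beta d})$. By the sparsification lemma \cite{IPZ}, it excludes time $2^{o(d+c)}$ for formulas with $c$ clauses. The same holds for Not-All-Equal 3-SAT, because the standard reduction has linear size.

\begin{theorem}[Hardness for every choice of nodes]\label{t:hard}
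Consider any family of full spark systems with $r=r(n)\ge1$ that is computable in time $\poly(n)$, for example evaluations of $\Q_n[x]$ at distinct nodes.
\begin{enumerate}
\item[(a)] If $r\le n^{1-\eps}$ for some $\eps>0$, then deciding whether a solution exists is NP-complete.
\item[(b)] If $r=o(n/\log n)$ and ETH holds, then no polynomial-time algorithm decides this, and none finds a solution whenever one exists. If $r$ is also nondecreasing, then time $2^{o(n/r)}$ times a polynomial is impossible as well.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a formula with $d+c=s$, find by trial the least $n$ for which $m/(r+1)=1+n/(r+1)$ is at least $s$, and apply Lemma~\ref{l:embed}.

In case (a) we have $n=s^{O(1)}$, so the reduction takes polynomial time. A vector of signs is a certificate, so the problem is in NP.

In case (b), the ratio $n/(r+1)$ grows faster than $\log n$, so minimality gives $n=2^{o(s)}$. A polynomial-time algorithm would then decide the formula in time $2^{o(s)}$. If $r$ is nondecreasing, the ratio increases by at most $1$ in each step. Then $n/r=O(s)$, and a factor $2^{o(n/r)}$ is also $2^{o(s)}$. Finally, an algorithm that finds a solution yields a decision procedure: stop it at its time bound and check its output.
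\end{proof}

Together with Theorem~\ref{t:main}, this gives the trade-off between information and time. Under ETH, for nondecreasing $r=o(n/\log n)$, the best choice of $n+1+r$ non-adaptive nodes of polynomial bit-size cannot beat time $2^{\Theta(n/r)}$. The explicit nodes achieve this time, and it becomes polynomial when $r$ reaches order $n/\log n$.

\section*{Appendix}

The non-adaptive algorithm of Theorem~\ref{t:main} is as follows.
\begin{enumerate}
\item Compute $\lambda_i$ by \eqref{eq:lambda} and query $y_i=|q(x_i)|$ at $x_i=2^{2m^3\lambda_i}$. If $y=0$, return $0$.
\item Compute an LLL-reduced basis $u_1,u_2,\dots$ of the integer solutions of \eqref{eq:check}.
\item Keep $u_1,\dots,u_d$, where $d$ is the last index with $\|u_d^*\|^2\le m+1$.
\item Choose $d$ coordinates on which these vectors are independent. Extend each pattern of signs on these coordinates to a vector $u$ in their span.
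\item Whenever all entries of $u$ are $\pm1$, output the polynomial with the values $u_iy_i$ on the support of $y$ and $0$ at the other nodes.
\end{enumerate}

\end{document}
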